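# A separation principle with sharp logarithmic loss for the regular $\mathcal H_\infty$ control problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much $\mathcal H_\infty$ performance is lost when the state feedback and the observer are designed independently. The plant is a rational system of order $n$, in continuous time or in discrete time and possibly improper. It satisfies the usual regularity assumptions, with $D_{11}=0$ and $D_{22}=0$ in a centered realization. We build a dynamic state feedback from the control data alone and a dynamic observer from the measurement data alone. Their interconnection is within a factor $O(\ln n)$ of the $\mathcal H_\infty$ optimum, and also within $1+O(1/\ln^2 n)$ of the (centered) $\mathcal H_2$ optimum. No independent design of linear time-invariant gains can guarantee an $\mathcal H_\infty$ factor below $\frac1\pi\ln n$, and none with constant feedback gains can guarantee less than $n^{1/4}-1$. For one state feedback serving all disturbance channels, or one observer serving all outputs, the best factor is $(\frac1\pi+o(1))\ln n$.

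## I. INTRODUCTION

The $\mathcal H_\infty$ theory initiated by Zames [2] supplied the worst-case guarantees that LQG control lacked, but it lost the separation principle. An LQG regulator is designed without knowing the sensors or where the noise enters. A Kalman filter is designed without knowing the actuators or the cost. Their interconnection is nevertheless optimal.

The $\mathcal H_\infty$ controller of Doyle, Glover, Khargonekar and Francis [3] also has an observer form, but its two parts are coupled. The feedback depends on the disturbance matrix, the observer depends on the feedback, and both depend on an attenuation level set by the whole plant. Even the $\mathcal H_\infty$ filter changes with the output to be estimated [4]. Tudor, Oară and Sabău [1] extended the coupled solution to improper and polynomial discrete-time systems, and left its separation structure for later study.

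We ask whether the coupling is needed. Suppose the two parts are designed as independently as in LQG. How close to the $\mathcal H_\infty$ optimum can they be guaranteed to come?

The natural candidate is LQG itself, which was compared with $\mathcal H_\infty$ control in [5]. The Hankel singular value bound of [6] shows that it loses at most a factor $O(n)$. Better bounds are known for the Kalman filter when the estimated signal is the noise-free measured output [7]. For the Nehari problem, one solution can be within a factor $\kappa$ in $\mathcal H_\infty$ and $\kappa/\sqrt{\kappa^2-1}$ in $\mathcal H_2$ [8], [9], but it uses all the data. We know of no earlier sublinear guarantee for a separated design on general plants.

For regular plants we show that the best worst-case loss is $\Theta(\ln n)$. The design uses the two uncoupled LQG Riccati equations and two explicit scalar weights, with no search over an attenuation level. Dynamic gains are indispensable, although constant gains suffice for state feedback when the disturbance matrix is known [10].

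Several ideas are borrowed. Inserting an analytic weight in a Cauchy projection goes back to Jones [11] and Bourgain [12], and [12] contains a related logarithmic extension theorem for finite-rank operators on the disc algebra. Our weights use Oustaloup's approximation of a fractional power [13], and the $\mathcal H_2$ estimate is of Helson–Szegő type [14]. The logarithmic lower bounds reduce, by classical rotation averaging, to a theorem of Landau [15]. The one-sided problem is analogous to oblivious routing [16].

Section II constructs the weights, and Section III defines separated design. Section IV states the results, Section V works out an improper example, and Section VI concludes. The proofs are collected in the Appendix.

## II. PRELIMINARIES

All matrices are complex, and $\|\cdot\|$ is the spectral norm. We write $a\lesssim b$ if $a\le cb$ with an absolute constant $c$, and $a\asymp b$ if also $b\lesssim a$.

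Every rational discrete-time system, proper or not, has a *centered realization* [1]
$$\mathbf T(z)=D+C(z\mathsf E-\mathsf A)^{-1}\mathsf B(\alpha-\bar\alpha z),$$
where $|\alpha|=1$, $z_0=\alpha^2$, and $\mathsf A-z_0\mathsf E$ is invertible. Put
$$s=\frac{z+z_0}{z-z_0},\qquad A=(\mathsf A-z_0\mathsf E)^{-1}(\mathsf A+z_0\mathsf E),\qquad B=2\alpha(\mathsf A-z_0\mathsf E)^{-1}\mathsf B. \tag{1}$$
Then $(z\mathsf E-\mathsf A)^{-1}\mathsf B(\alpha-\bar\alpha z)=(sI-A)^{-1}B$, so the state is unchanged. Every pair $(A,B)$ arises in this way. The exterior of the unit disk becomes the right half-plane $\mathbb C_+$, and $z=\infty$ becomes $s=1$. We work in the variable $s$, which covers continuous-time systems as well.

A rational matrix is *stable*, or in $\mathcal{RH}_\infty$, if it has no pole in $\overline{\mathbb C}_+\cup\{\infty\}$. It is in $\mathcal R_-$ if it vanishes at $\infty$ and all its poles lie in $\mathbb C_+$. We write $[R]_-$ for the sum of the principal parts of $R$ at its poles in $\mathbb C_+$. Further,
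$$[R]_+=R-[R]_-,\qquad R^\#(s)=R(-\bar s)^*,$$
$$\|R\|_\infty=\sup_\omega\|R(j\omega)\|,\qquad \|R\|_2^2=\frac1{2\pi}\int\|R(j\omega)\|_F^2\,d\omega .$$
In continuous time, $\|\cdot\|_2$ is the usual $\mathcal H_2$ norm. In the variable $z$ it is the *centered* $\mathcal H_2$ norm, with density $2/|z-z_0|^2$ on the circle.

Below, $\zeta$ is a point of the imaginary axis and $\tau>0$. For $s=\zeta+\tau$, define the Poisson mean and the oscillation
$$\mathbb E_sf=\frac1\pi\int\frac{\tau f(\zeta+jt)}{\tau^2+t^2}\,dt,\qquad v_f(s)=\big(\mathbb E_s|f-f(s)|^2\big)^{1/2}.$$
For bounded analytic scalar functions, $v_f(s)$ is a seminorm in $f$, and the following hold.

- **(P1)** $v_f(s)^2=2\,\mathbb E_s(\operatorname{Im}f-\operatorname{Im}f(s))^2$, because $\mathbb E_s(f-f(s))^2=0$.
- **(P2)** If $|\arg f|\le\delta<\pi/4$, then $\mathbb E_s|f|^2\le|f(s)|^2/\cos2\delta$, because $\operatorname{Re}f^2\ge|f|^2\cos 2\delta$.
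- **(P3)** If $f=1/(s+a)$ with $\operatorname{Re}a>0$, then $v_f(s)=|f(s)|\sqrt{\tau/\operatorname{Re}a}$, because $|f|^2=\operatorname{Re}f/\operatorname{Re}a$ on the axis.

We now define the weights. Fix $p_1,\dots,p_n$ with $\sigma_k=-\operatorname{Re}p_k>0$, and a number $\kappa\ge1+\ln n$. Set $\theta=1/(20\kappa)$. Let $\mathcal I$ be the set of integers within distance $1+\ln n$ of some $\ln\sigma_k$, and put
$$b(s)=\prod_{k=1}^n\frac{s+\bar p_k}{s-p_k},\qquad \phi(r)=\exp\Big(\tfrac14\#\{i\in\mathcal I:e^i\ge r\}\Big),\qquad f(x)=1+\sum_{i\in\mathcal I}\frac{\phi(e^i)\,e^i}{x+e^i}.$$
With $J=\lceil\ln(nf(0))\rceil$, define
$$H(s)=\sum_{k=1}^nf(s-p_k),\qquad g(x)=\prod_{i=0}^J\frac{1+xe^{-i}}{1+xe^{-i-\theta}},\qquad h=g\circ H. \tag{2}$$

**Lemma 1.** *The functions $h$ and $1/h$ are stable, and $\deg h\lesssim n^3(1+\ln n)^2$. Moreover, for all $\zeta$ and $\tau$:*

- **(W1)** $|\arg h|\le3\theta$ *on* $\overline{\mathbb C}_+$;
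- **(W2)** $|h(\zeta+\tau)|\lesssim|h(\zeta)|$;
- **(W3)** $\int_0^\infty|h(\zeta+\tau)|\,v_b(\zeta+\tau)\,\frac{d\tau}\tau\lesssim\kappa|h(\zeta)|$;
- **(W4)** $\int_0^\infty v_h(\zeta+\tau)\,\frac{d\tau}\tau\lesssim|h(\zeta)|$.

The next result shows that two weights built from unrelated points can be used together. Its part (c) has no factor $\kappa$. This is why the losses of the two designs will add rather than multiply.

**Proposition 2.** *Let $(b_c,h_c)$ and $(b_o,h_o)$ be built from two lists of $n$ points with the same $\kappa$. The following hold, also with $c$ and $o$ exchanged.*

*(a) If $b_cR$ is stable, then $\|[h_cR]_-/h_c\|_\infty\lesssim\kappa\|R\|_\infty$.*

*(b) If $b_cb_oR$ is stable, then $\|[h_ch_oR]_-/(h_ch_o)\|_\infty\lesssim\kappa\|R\|_\infty$.*

*(c) If $Z\in\mathcal R_-$, then $\|[h_oZ]_+/(h_ch_o)\|_\infty\lesssim\|Z/h_c\|_\infty$.*

## III. PROBLEM FORMULATION

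Consider the plant of order $n$
$$(sI-A)x=B_1u_1+B_2u_2,\qquad y_1=C_1x+D_{12}u_2,\qquad y_2=C_2x+D_{21}u_1, \tag{3}$$
with any numbers of inputs and outputs. We assume the hypotheses of [1], which after (1) read as follows.

- **(H₁)** $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable.
- **(H₂)** $D_{12}$ and $\begin{bmatrix}A-j\omega I&B_2\\C_1&D_{12}\end{bmatrix}$ have full column rank for all real $\omega$.
- **(H₃)** $D_{21}$ and $\begin{bmatrix}A-j\omega I&B_1\\C_2&D_{21}\end{bmatrix}$ have full row rank for all real $\omega$.

A *closed loop* is the map $\mathbf G:u_1\mapsto y_1$ produced by an internally stabilizing rational controller $u_2=\mathbf Ky_2$. As in [1], $\mathbf K$ may be improper in $z$. Let $\gamma_\infty$ and $\gamma_2$ be the infima of $\|\mathbf G\|_\infty$ and $\|\mathbf G\|_2$ over all closed loops.

We use observer-based controllers
$$u_2=\mathbf F\hat x,\qquad (sI-A)\hat x=B_2u_2+\mathbf L(C_2\hat x-y_2). \tag{4}$$
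The rational gain $\mathbf F$ is *admissible* if it is finite at $s=\infty$ and $u_2=\mathbf Fx$ internally stabilizes $(A,B_2)$. Admissibility of $\mathbf L$ is the dual notion. Define the stable matrices
$$\mathbf M=(C_1+D_{12}\mathbf F)(sI-A-B_2\mathbf F)^{-1},\qquad \mathbf N=(sI-A-\mathbf LC_2)^{-1}(B_1+\mathbf LD_{21}).$$
The dynamics of $x-\hat x$ do not involve $\hat x$, so admissible gains make (4) stabilizing. We have $x-\hat x=\mathbf Nu_1$ and $(sI-A-B_2\mathbf F)\hat x=(B_1-(sI-A)\mathbf N)u_1$. Therefore
$$\mathbf G=\mathbf MB_1+C_1\mathbf N-\mathbf M(sI-A)\mathbf N. \tag{5}$$

**Definition 3.** A *separated rule* is a pair of maps
$$\Sigma_c=(A,B_2,C_1,D_{12})\mapsto\mathbf F,\qquad \Sigma_o=(A,B_1,C_2,D_{21})\mapsto\mathbf L$$
with admissible values. Its *loss* at order $n$ is the least $\rho$ such that $\|\mathbf G\|_\infty\le\rho\gamma_\infty$ for every plant (3) of order $n$ satisfying (H₁)–(H₃). The loss is infinite if no such $\rho$ exists.

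**Remark 4.** This is exactly the division of information in LQG. The two maps need not be continuous or computable. Rescaling $u_2$ uses only $\Sigma_c$ and rescaling $y_2$ uses only $\Sigma_o$, so we may assume $D_{12}^*D_{12}=I$ and $D_{21}D_{21}^*=I$.

## IV. MAIN RESULT

We recall the LQG solution [17, Ch. 14]. Let $X$ and $Y$ be the stabilizing solutions of the control and filter Riccati equations. The gains
$$F_0=-(B_2^*X+D_{12}^*C_1),\qquad L_0=-(YC_2^*+B_1D_{21}^*)$$
make $A_F=A+B_2F_0$ and $A_L=A+L_0C_2$ Hurwitz. Let $\mathbf M_0,\mathbf N_0,\mathbf G_0$ correspond to these gains. Then $\|\mathbf G_0\|_2=\gamma_2$.

The matrices $\mathbf U=D_{12}+\mathbf M_0B_2$ and $\mathbf V=D_{21}+C_2\mathbf N_0$ satisfy $\mathbf U^\#\mathbf U=I$ and $\mathbf V\mathbf V^\#=I$. The matrices
$$\Phi_c=\mathbf U^\#\mathbf M_0=-B_2^*(sI+A_F^*)^{-1}X,\qquad \Phi_o=\mathbf N_0\mathbf V^\#=-Y(sI+A_L^*)^{-1}C_2^*$$
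belong to $\mathcal R_-$. The closed loops are exactly
$$\mathbf G_0+\mathbf U\mathbf Q\mathbf V\quad(\mathbf Q\in\mathcal{RH}_\infty),\qquad \mathbf G_0=\mathbf M_0B_1-\mathbf UF_0\mathbf N_0=C_1\mathbf N_0-\mathbf M_0L_0\mathbf V. \tag{6}$$

Let $h_c$ and $h_o$ be the weights (2) built from the eigenvalues of $A_F$ and $A_L$, respectively. Our rule is
$$\mathbf Q_c=-[h_c\Phi_c]_+/h_c,\qquad \mathbf F=(I+\mathbf Q_cB_2)^{-1}\big(F_0+\mathbf Q_c(sI-A)\big), \tag{7}$$
$$\mathbf Q_o=-[h_o\Phi_o]_+/h_o,\qquad \mathbf L=\big(L_0+(sI-A)\mathbf Q_o\big)(I+C_2\mathbf Q_o)^{-1}. \tag{8}$$

**Theorem 5 (Separation principle).** *There is an absolute constant $c$ with the following property. For every $\kappa\ge1+\ln n$, formulas (7)–(8) define a separated rule. On every plant (3) satisfying (H₁)–(H₃), it achieves both*
$$\|\mathbf G\|_\infty\le c\,\kappa\,\gamma_\infty\qquad\text{and}\qquad\|\mathbf G\|_2\le\big(1+9\kappa^{-2}\big)\gamma_2 .$$
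*The controller has order at most $c\,n^4(1+\ln n)^2$.*

The choice $\kappa=1+\ln n$ gives logarithmic loss, and this order cannot be improved.

**Theorem 6.** *At every order $n$ the following hold.*

*(i) Every separated rule has loss at least $\frac1\pi\ln n$.*

*(ii) The same bound holds if both maps may also use $B_1$, $C_1$ and $\gamma_\infty$, provided the observer map is coordinate-free. This means that the change of state $x\mapsto Sx$ replaces $\mathbf L$ by $S\mathbf L$.*

*(iii) Every separated rule whose feedback gains $\mathbf F$ are constant has loss at least $n^{1/4}-1$.*

*(iv) The loss of the LQG rule $(F_0,L_0)$ lies between $2n$ and $4n+2$.*

Part (iv) is included for comparison, and its upper bound is the classical one.

For each half of the design we can also find the leading constant. Let
$$\gamma_{\rm fi}(B_1)=\inf_{\mathbf Q\in\mathcal{RH}_\infty}\|\mathbf M_0B_1+\mathbf U\mathbf Q\|_\infty .$$
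This is the full-information optimum for a designer who knows $B_1$. Indeed, every stable response of $(x,u_2)$ to $u_1$ arises from a law $u_2=F_0x+\mathbf Qu_1$ with $\mathbf Q$ stable.

Let $\rho_n$ be the infimum of the numbers $\rho$ with this property: every stabilizable $\Sigma_c$ of order $n$ satisfying (H₂) has one admissible $\mathbf F$ such that
$$\|\mathbf MB_1\|_\infty\le\rho\,\gamma_{\rm fi}(B_1)\quad\text{for all matrices }B_1\text{ with }n\text{ rows}.$$

**Theorem 7.** *As $n\to\infty$, $\rho_n=\big(\frac1\pi+o(1)\big)\ln n$.*

By duality, every detectable $\Sigma_o$ satisfying (H₃) has a single observer that estimates all outputs $C_1x$ within $(\frac1\pi+o(1))\ln n$ of their individual $\mathcal H_\infty$ optima. The constant $1/\pi$ is again sharp in the worst case.

**Remark 8.** Loop shifting mixes $\Sigma_c$ with $\Sigma_o$, so it cannot be used to remove a term $D_{11}u_1$ from $y_1$. The absence of this term in (3) is therefore an assumption of our theorems. The numbers of inputs and outputs, the pole locations and the conditioning of the realization do not enter the bounds.

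## V. A NUMERICAL EXAMPLE

The following family shows how LQG accumulates error across time scales and how a weight stops the accumulation. Let $a_k=\varrho^{k-1}$ with $\varrho>1$, let $\varepsilon_k=(-1)^k$, and take
$$A=\operatorname{diag}(a_k),\qquad B_1=A\varepsilon,\qquad B_2=A(1,\dots,1)^T,\qquad C_1=0,\qquad D_{12}=D_{21}=1.$$
Choose $C_2$ so that $A-B_1C_2$ is Hurwitz. Since $a_1=1$, the discrete-time plant is improper.

Here $L_0=-B_1$, $\mathbf N_0=0$ and $\mathbf V=1$. The closed loops are the stable functions with $\mathbf G(a_k)=-\varepsilon_k$ for all $k$. Their normalized Pick matrix at level $\gamma$ has entries
$$\frac{2\sqrt{a_ka_l}}{a_k+a_l}\,(\gamma^2-\varepsilon_k\varepsilon_l),$$
and tends to $(\gamma^2-1)I$ as $\varrho\to\infty$. Hence $\gamma_\infty\to1$.

For this plant a simpler weight than (2) is enough. In (7) use $h_c=\prod_k(s+\mu a_k)/(s+a_k)$ with $\mu\ge1$, so that $\mu=1$ gives LQG. Since $\mathbf U=\prod_k(s-a_k)/(s+a_k)$, the closed loop has the form
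$$\mathbf G=\frac{\mathbf U\,[h_c\Phi_c]_-B_1}{h_c}=\sum_{k=1}^n(c_k-c_{k+1})\frac{\mu a_k}{s+\mu a_k},\qquad c_{n+1}=0 .$$
As $\varrho\to\infty$, the interpolation equations tend to the nonsingular triangular system
$$\mu c_k+c_{k+1}=-(1+\mu)\varepsilon_k .$$
The signs alternate, so $|c_k|=(1+\mu+|c_{k+1}|)/\mu$. The Nyquist plot tends to the union of the circles with diameters $[c_{k+1},c_k]$. Thus $\|\mathbf G\|_\infty/\gamma_\infty\to|c_1|$, with the following values.

| Design | Limiting ratio | $n=2$ | $n=5$ | $n=50$ |
|---|---|---|---|---|
| LQG ($\mu=1$) | $2n$ | 4 | 10 | 100 |
| Weighted ($\mu=3$) | $2(1-3^{-n})$ | 1.778 | 1.992 | 2.000 |

## VI. CONCLUSIONS

For regular plants of the form (3), $\mathcal H_\infty$ control obeys the LQG separation principle up to a factor of exact order $\ln n$. The design that reaches this order is also asymptotically $\mathcal H_2$ optimal. The leading constant is $1/\pi$ for state feedback and for filtering.

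We have not determined the leading constant for output feedback, and we have not optimized the controller order. With constant gains, the best loss lies between $n^{1/4}-1$ and $4n+2$, and its exact growth remains open.

## APPENDIX

**Proof (Lemma 1).** *Size of $H$.* The function $\phi$ is nonincreasing, and
$$\phi(r)\le e^{1/4}(r'/r)^{1/4}\phi(r')\qquad(r\le r'). \tag{9}$$
Let $\operatorname{Re}x>0$ and $r=|x|$. The $i$th term of $f(x)$ has positive real part and modulus at most $\phi(e^i)\min(1,e^i/r)$.

The values $\phi(e^i)$ with $e^i\ge r$ form a geometric progression with largest term $\phi(r)$. By (9), each remaining term is $\lesssim\phi(r)(e^i/r)^{3/4}$. Hence $|f(x)|\lesssim\phi(r)$.

Also $\operatorname{Re}f(x)\ge\phi(r)/2$. To see this, use the least $i\in\mathcal I$ with $e^i\ge r$, or the constant term if there is no such $i$. Consequently
$$|H(s)|\asymp\sum_k\phi(|s-p_k|), \tag{10}$$
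and $H$ maps $\overline{\mathbb C}_+\cup\{\infty\}$ into the convex set $\Omega=\{\operatorname{Re}x\ge1,\ |x|\le e^J\}$.

*Size of $h$.* For $x\in\Omega$, put $u=\ln|x|$. We have
$$\log g(x)=\sum_{i=0}^J\int_i^{i+\theta}\frac{x}{x+e^t}\,dt .$$
The integrand differs from the indicator of $\{t<u\}$ by at most $e^{-|t-u|}$. Its derivative in $x$ has modulus at most $e^{-|t-u|}/|x|$. Since $\sum_{i\in\mathbb Z}e^{-|i-t|}\le3$ for all $t$, we obtain
$$|g(x)|\asymp|x|^\theta,\qquad|\arg g(x)|\le3\theta,\qquad|g'(x)|\lesssim\theta|x|^{\theta-1}. \tag{11}$$
This proves (W1) and the stability of $h^{\pm1}$. The degree bound follows from $\deg h\le(J+1)n|\mathcal I|$, $|\mathcal I|\le n(3+2\ln n)$ and $J\lesssim n(1+\ln n)$.

Fix $\zeta$, and put $d=\min_k|\zeta-p_k|$ and $s=\zeta+\tau$. Then $|s-p_k|\ge\max(d,\tau)$. Since $n^\theta\le e$, (10) and (11) give
$$|h(\zeta)|\asymp\phi(d)^\theta,\qquad|h(s)|\lesssim\phi(\max(d,\tau))^\theta. \tag{12}$$
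This proves (W2).

*Oscillation of $h$.* Let $\chi(\tau)=\sum_{i\in\mathcal I}e^{-|i-\ln\tau|/4}$, so that $\chi\lesssim1$. Put $r=|s-p_k|$. By (P3) and (9), the oscillation of $f(\cdot-p_k)$ at $s$ is at most
$$\sum_{i\in\mathcal I}\phi(e^i)\min(1,e^i/r)\sqrt{\tau/e^i}=\sqrt{\tau/r}\sum_{i\in\mathcal I}\phi(e^i)e^{-|i-\ln r|/2}\lesssim\phi(r)\sqrt{\tau/r}\,\chi(r).$$
Now $\chi(r)\le(r/\tau)^{1/4}\chi(\tau)$ and $r\ge\max(d,\tau)$. Summing over $k$ and using (10) gives
$$v_H(s)\lesssim|H(s)|\min\big(\chi(\tau),\sqrt{\tau/d}\big).$$

For $x,x_0\in\Omega$ we have
$$|\operatorname{Im}g(x)-\operatorname{Im}g(x_0)|\lesssim\theta|x_0|^{\theta-1}|x-x_0|.$$
If $|x-x_0|\le|x_0|/2$, this follows from the derivative bound in (11). Otherwise it follows from $|\operatorname{Im}g(x)|\lesssim\theta|x|^\theta$, applied at both points. Hence, by (P1),
$$v_h(s)\lesssim\theta\,|h(s)|\min\big(\chi(\tau),\sqrt{\tau/d}\big). \tag{13}$$

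*Oscillation of $b$.* Since $|b|=1$ on the axis,
$$v_b(s)^2=1-|b(s)|^2\le\sum_k\frac{4\sigma_k\tau}{|s-p_k|^2}. \tag{14}$$
Each summand is at most $4\tau/d$. It is also at most $4e^{-\Delta}$, where $\Delta=\min_k|\ln\tau-\ln\sigma_k|$. Together with $v_b\le1$, this gives $v_b(s)\le2e^{-(\Delta-\ln n)_+/2}$. The distance from $\ln\tau$ to $\mathcal I$ is at most $1+(\Delta-\ln n)_+$. Therefore
$$v_b(s)\lesssim\min\big(\chi(\tau),\sqrt{n\tau/d}\big). \tag{15}$$

*The integrals.* By (12), (13) and (15), both (W3) and (W4) follow from
$$\int_0^\infty\phi(\max(d,\tau))^\theta\min\big(\chi(\tau),\sqrt{n\tau/d}\big)\frac{d\tau}\tau\lesssim\frac{\phi(d)^\theta}\theta .$$
The range $\tau\le d$ contributes $\lesssim(1+\ln n)\phi(d)^\theta\le\phi(d)^\theta/\theta$.

On $\tau>d$, integrate the terms of $\chi$ separately. A term with $e^i<d$ contributes at most $4\phi(d)^\theta(e^i/d)^{1/4}$, and these contributions sum to $\lesssim\phi(d)^\theta$. A term with $e^i\ge d$ contributes $\lesssim\phi(e^i)^\theta$, since (9) gives $\phi(\tau)^\theta\lesssim\phi(e^i)^\theta e^{|i-\ln\tau|/8}$. These numbers $\phi(e^i)^\theta$ decrease from $\phi(d)^\theta$ with ratio $e^{-\theta/4}$, so their sum is $\lesssim\phi(d)^\theta/\theta$. ∎

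The next lemma turns oscillation bounds into bounds on projections.

**Lemma 9.** *Let $w$ be a bounded scalar function analytic on $\overline{\mathbb C}_+$, let $b$ be a finite Blaschke product, and write $s=\zeta+\tau$.*

*(a) If $bR$ is stable and $W=[wR]_-$, then*
$$\|W'(\zeta-\tau)\|\le\frac{1}{2\tau}\|R\|_\infty\,(\mathbb E_s|w|^2)^{1/2}\,v_b(s).$$

*(b) If $w$ is stable, $Z\in\mathcal R_-$ and $W=[wZ]_+$, then*
$$\|W'(s)\|\le\frac1{2\tau}\,(\mathbb E_s\|Z\|^2)^{1/2}\,v_w(s).$$

**Proof.** In (a), the residue theorem gives
$$W'(\zeta-\tau)=\frac1{2\pi}\int\frac{(wR)(\zeta+jt)}{(\tau+jt)^2}\,dt .$$
The same integral with $bwR$ in place of $wR$ is zero. We may therefore multiply the integrand by $1-\overline{b(s)}\,b$, whose modulus on the axis is $|b-b(s)|$.

In (b), functions in $\mathcal R_-$ integrate to zero against $(\tau-jt)^{-2}$. Cauchy's formula then gives
$$W'(s)=-\frac1{2\pi}\int\frac{\big((w-w(s))Z\big)(\zeta+jt)}{(\tau-jt)^2}\,dt .$$
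In both cases the Cauchy–Schwarz inequality finishes the proof. ∎

**Proof (Proposition 2).** In both parts of Lemma 9, $W(\infty)=0$. So $\|W(\zeta)\|$ is at most the integral over $\tau>0$ of the stated bound. By (W1) and (P2), $(\mathbb E_s|w|^2)^{1/2}\lesssim|w(s)|$ for $w=h_c$, $h_o$ and $h_ch_o$.

Part (a) now follows from (W3). For (b), the identity $v_b^2=1-|b|^2$ gives $v_{b_cb_o}\le v_{b_c}+v_{b_o}$. In each of the two resulting integrals, apply (W3) to one weight and (W2) to the other. For (c), (W2) gives
$$(\mathbb E_s\|Z\|^2)^{1/2}\lesssim\|Z/h_c\|_\infty|h_c(\zeta)|,$$
and we apply (W4) to $h_o$. ∎

**Proof (Theorem 5).** *Admissibility and order.* Formula (7) uses only $\Sigma_c$, and (8) uses only $\Sigma_o$.

The matrix $\mathbf Q_c$ is stable and vanishes at $\infty$. It has $n$ columns, and the numerator of $h_c$ is a common denominator of its entries. Thus $\mathbf Q_c=C_q(sI-A_q)^{-1}B_q$, with $A_q$ Hurwitz of size at most $n\deg h_c$. The gain $\mathbf F$ is realized with state $\xi$ by
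$$\eta=\xi+B_qx,\qquad u_2=F_0x+C_q\eta,\qquad s\xi=A_q\eta-B_q(Ax+B_2u_2).$$
Connected to $sx=Ax+B_2u_2+\delta$, it gives
$$s\eta=A_q\eta+B_q\delta,\qquad sx=A_Fx+B_2C_q\eta+\delta .$$
Hence $\mathbf F$ is admissible and $\mathbf M=\mathbf M_0+\mathbf U\mathbf Q_c$. This argument applies to any stable $\mathbf Q_c$ vanishing at $\infty$. Dually, $\mathbf L$ is admissible and $\mathbf N=\mathbf N_0+\mathbf Q_o\mathbf V$. The order bound follows from Lemma 1.

*The closed loop.* Put $\Psi_c=[h_c\Phi_c]_-$ and $\Psi_o=[h_o\Phi_o]_-$. Then $\mathbf U^\#\mathbf M=\Psi_c/h_c$ and $\mathbf N\mathbf V^\#=\Psi_o/h_o$. By (5),
$$R:=\mathbf U^\#\mathbf G\mathbf V^\#=\frac{Z_c}{h_c}+\frac{Z_o}{h_o}-\frac{Z_\times}{h_ch_o}, \tag{16}$$
where
$$Z_c=\Psi_cB_1\mathbf V^\#,\qquad Z_o=\mathbf U^\#C_1\Psi_o,\qquad Z_\times=\Psi_c(sI-A)\Psi_o$$
all belong to $\mathcal R_-$.

*The $\mathcal H_\infty$ bound.* Let $\mathbf G_*$ be any closed loop, and put $\gamma=\|\mathbf G_*\|_\infty$ and $R_*=\mathbf U^\#\mathbf G_*\mathbf V^\#$. By the choice of the points $p_k$, both $b_c\mathbf U^\#$ and $b_o\mathbf V^\#$ are stable.

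By (6), $\mathbf U^\#\mathbf G_*-\Phi_cB_1$ is stable, so $\Psi_cB_1=[h_c\mathbf U^\#\mathbf G_*]_-$. Proposition 2(a) gives $\|Z_c/h_c\|_\infty\lesssim\kappa\gamma$. In the same way, $\|Z_o/h_o\|_\infty\lesssim\kappa\gamma$.

Again by (6), $R-R_*$ is stable and $\mathbf G=\mathbf G_*+\mathbf U(R-R_*)\mathbf V$. The antistable part of $h_ch_oR$ is therefore that of $h_ch_oR_*$, while its stable part can be read from (16):
$$h_ch_oR=[h_ch_oR_*]_-+[h_oZ_c]_++[h_cZ_o]_+ .$$
Proposition 2(b) and (c) yield $\|R\|_\infty\lesssim\kappa\gamma$. Thus $\|\mathbf G\|_\infty\le2\gamma+\|R\|_\infty\lesssim\kappa\gamma$. Now take the infimum over $\mathbf G_*$.

*The $\mathcal H_2$ bound.* Formula (16) with both weights equal to $1$ shows that $R_0=\mathbf U^\#\mathbf G_0\mathbf V^\#\in\mathcal R_-$. Hence $[R]_-=R_0$ and $\mathbf G=\mathbf G_0+\mathbf U[R]_+\mathbf V$. By orthogonality,
$$\|\mathbf G\|_2^2=\gamma_2^2+\|[R]_+\|_2^2 .$$

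Let $w$ be $h_c$, $h_o$ or $h_ch_o$, and let $Z\in\mathcal R_-$. Then $Z/w^\#\in\mathcal R_-$, and (W1) gives $|1/w-1/w^\#|\le12\theta/|w|$ on the axis. Since $12\theta\le3/5$,
$$\|[Z/w]_+\|_2\le12\theta\|Z/w\|_2,\qquad\|Z/w\|_2\le\tfrac54\|[Z/w]_-\|_2 . \tag{17}$$

The function $[\Psi_cB_1/h_c]_-=\Phi_cB_1=[\mathbf U^\#\mathbf G_0]_-$ has norm at most $\gamma_2$. So $\|Z_c/h_c\|_2\le\frac54\gamma_2$, and likewise $\|Z_o/h_o\|_2\le\frac54\gamma_2$. Taking antistable parts in (16) then gives $\|[Z_\times/(h_ch_o)]_-\|_2\le\frac72\gamma_2$. Applying (17) to the three terms of (16),
$$\|[R]_+\|_2\le15\theta\big(1+1+\tfrac72\big)\gamma_2=\frac{33}{8\kappa}\gamma_2 .$$
Since $(33/8)^2<18$, the claim follows. ∎

Two further lemmas prepare the lower bounds. Let $\lambda=(s-1)/(s+1)=z_0/z$. Let $\mathcal P_n$ be the space of polynomials in $\lambda$ of degree less than $n$, with the norm
$$\|q\|_*=\inf_{Q\in\mathcal{RH}_\infty}\|q+\lambda^nQ\|_\infty .$$

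**Lemma 10.** *Let $\Lambda$ be a linear map on $\mathcal P_n$ with $\Lambda q\in q+\lambda^n\mathcal{RH}_\infty$ and $\|\Lambda q\|_\infty\le\rho\|q\|_*$ for all $q$. Then $\rho\ge\frac1\pi\ln n$.*

**Proof.** The rotations $(\mathcal T_tq)(\lambda)=q(e^{jt}\lambda)$ preserve both norms. Checking on monomials gives
$$\frac1{2\pi}\int_0^{2\pi}\mathcal T_{-t}\Lambda\mathcal T_tq\,dt=q,$$
so $\|q\|_\infty\le\rho\|q\|_*$.

By Landau's theorem [15], there is a finite Blaschke product whose first $n$ Taylor coefficients sum to $\sum_{k<n}\binom{2k}k^216^{-k}$. Its Taylor polynomial has $\|q\|_*\le1$, so $\rho$ is at least this sum. By Wallis's inequality, the sum is at least $\sum_{k<n}\frac1{\pi(k+1/2)}\ge\frac1\pi\ln n$. ∎

Call $\Sigma_o$ *exact* if $D_{21}=1$ and $A-B_1C_2$ is Hurwitz. In that case $\mathbf N_0=0$, $\mathbf V=1$ and $\gamma_\infty=\gamma_{\rm fi}(B_1)$.

**Lemma 11.** *Fix $A$ and a family of exact data $\Sigma_o$ whose vectors $B_1$ span $\mathbb C^n$. For any separated rule with finite loss, there is a rational matrix $\Gamma$ such that $\mathbf N=\Gamma B_1$ throughout the family. If the rule has constant feedback gains, then $\Gamma=0$.*

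**Proof.** Pair the family with the test data $\Sigma_c=(A,tI,I,I)$, where $t$ is large enough that $A-tI$ is Hurwitz. The feedback $u_2=-x$ gives $y_1=0$. Thus $\gamma_\infty=0$, and finite loss forces $\mathbf G=0$.

With $\mathbf S=\mathbf M(sI-A)-I$, formula (5) becomes
$$\mathbf S\big(\mathbf N-(sI-A)^{-1}B_1\big)=(sI-A)^{-1}B_1. \tag{18}$$
The $n\times n$ matrix $\mathbf S$ is the same for the whole family. Since the vectors $B_1$ span $\mathbb C^n$, $\mathbf S$ is invertible. Hence $\Gamma=(I+\mathbf S^{-1})(sI-A)^{-1}$ has the required property.

Equation (18) also determines $\mathbf S$ from the observers, so $\mathbf S$ does not depend on $t$. If the gain $F$ for the test data is constant, then
$$\mathbf S=\big(I+t(I+F)(sI-A-tF)^{-1}\big)F .$$
Thus $F=\mathbf S(\infty)$ is independent of $t$, and it is invertible because $\mathbf S$ is. The coefficient $t(I+F)F$ of $1/s$ is also independent of $t$. This forces $F=-I$, so $\mathbf S=-I$ and $\Gamma=0$. ∎

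**Proof (Theorem 6).** We may assume that the loss $\rho$ is finite.

*(i)* Let $\Sigma_c=(A,B_2,C_1,1)$ be a minimal realization of $\lambda^n$. By observability there is a linear bijection $q\mapsto B_q$ from $\mathcal P_n$ to $\mathbb C^n$ such that
$$C_1(sI-A)^{-1}B_q=q(\lambda)-q(1)\lambda^n .$$
Take the exact data $\Sigma_o=(A,B_q,0,1)$. The closed loops form the set $q+\lambda^n\mathcal{RH}_\infty$, so $\gamma_\infty=\|q\|_*$. By Lemma 11 and (5), the closed loop produced by the rule is linear in $q$. Apply Lemma 10.

*(ii)* Let $C(sI-A)^{-1}B_2$ be a minimal realization of $\lambda^{-n}-1$, which is a polynomial in $z$. Take $B_1=0$, $C_1=0$ and $D_{12}=D_{21}=1$. For $q\in\mathcal P_n$ with $q(0)\ne0$, put $S_q=q(\lambda(A))$ and $C_2=CS_q^{-1}$.

The function $P=C_2(sI-A)^{-1}B_2$ has the same principal part at $\lambda=0$ as $\lambda^{-n}/q$. The closed loop is $\mathbf G=\mathbf K/(1-P\mathbf K)$. Internal stability means that $\mathbf G$, $P\mathbf G$ and $P(1+P\mathbf G)$ are stable, that is,
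$$\mathbf G\in-\lambda^n(q+\lambda^n\mathcal{RH}_\infty).$$
Thus $\gamma_\infty=\|q\|_*$.

Restrict to $\|q\|_*=1$. The feedback map then always receives the same data. The data of the observer map come from those for $q=1$ by the change of state $S_q$, which commutes with $A$. If $\mathbf N_1$ corresponds to $q=1$, then (5) gives
$$\mathbf G=-\mathbf M(sI-A)S_q\mathbf N_1 .$$
By homogeneity and density, the linear map $\Lambda q=\lambda^{-n}\mathbf M(sI-A)S_q\mathbf N_1$ satisfies the hypotheses of Lemma 10 on all of $\mathcal P_n$.

*(iii)* Take $A$ as in Section V and $\Sigma_c=(A,A,0,I_n)$. For each $\varepsilon\in\{\pm1\}^n$, choose exact data with $B_1=A\varepsilon$. This is possible because $(A,B_1)$ is controllable.

The closed loops are the stable columns with $e_k^*\mathbf G(a_k)=-\varepsilon_k$. The tangential Pick matrix has entries $(\gamma^2\delta_{kl}-\varepsilon_k\varepsilon_l)/(a_k+a_l)$. As in Section V, $\gamma_\infty\to1$ when $\varrho\to\infty$. Put $\rho'=\rho\max_\varepsilon\gamma_\infty$.

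By Lemma 11, $\mathbf N=0$. So $\mathbf G=\mathbf P\varepsilon$, where $\mathbf P=F(sI-A_c)^{-1}A$ and $A_c=A+AF$ is Hurwitz. Averaging $\|\mathbf P\varepsilon\|^2$ over the signs gives $\|\mathbf P(j\omega)\|_F\le\rho'$.

Direct multiplication gives
$$I+\mathbf P=(sI-A)A^{-1}(sI-A_c)^{-1}A,$$
so $e_k^*\mathbf P(a_k)=-e_k^*$. It also gives $\mathbf P(s)=\mathbf P(0)\mathbf W(s)$, where
$$\mathbf W=I-sA^{-1}(sI-A_c)^{-1}A=I-s(sI-A)^{-1}(I+\mathbf P).$$
The first expression shows that $\mathbf W$ is stable, and the second that $\|\mathbf W\|_\infty\le2+\rho'$. Evaluating row $k$ at $s=a_k$ yields $1\le\|e_k^*\mathbf P(0)\|(2+\rho')$. Squaring and summing over $k$,
$$n\le\rho'^2(2+\rho')^2\le(1+\rho')^4 .$$
Now let $\varrho\to\infty$.

*(iv)* The lower bound was computed in Section V. For any closed loop $\mathbf G_*$, the function $R_0=[R_*]_-$ has degree at most $2n$ and Hankel norm at most $\|\mathbf G_*\|_\infty$. The norm $\|R_0\|_\infty$ is at most twice the sum of its Hankel singular values [6], hence at most $4n\|\mathbf G_*\|_\infty$. The upper bound follows from $\mathbf G_0=\mathbf G_*+\mathbf U(R_0-R_*)\mathbf V$. ∎

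**Proof (Theorem 7).** For the lower bound, take $\Sigma_c$ from the proof of Theorem 6(i) and apply Lemma 10 to $q\mapsto\mathbf MB_q$.

For the upper bound, let $p_k$ be the eigenvalues of $A_F$ and let $b$ be their Blaschke product. Put $\ell=\ln n$, $\beta=1-1/\ell$ and $\vartheta=\ell^{-1/2}$, with $n$ large. Using principal branches, define
$$w(s)=\Big(\sum_k(s-p_k)^{-\beta}\Big)^\vartheta,\qquad S(s)=\sum_k|s-p_k|^{-\beta}.$$
Each $(s-p_k)^{-\beta}$ has argument at most $\pi\beta/2$ in modulus, and $\cos(\pi\beta/2)\ge1/\ell$. Hence
$$|\arg w|\le\pi\vartheta/2,\qquad \ell^{-\vartheta}S^\vartheta\le|w|\le S^\vartheta .$$

Fix $\zeta$ and put $r=S(\zeta)^{-1/\beta}$. We have $S(\zeta+\tau)\le\min(S(\zeta),n\tau^{-\beta})$ and $\ell^\vartheta\to1$. So (P2) gives
$$(\mathbb E_{\zeta+\tau}|w|^2)^{1/2}\le(1+o(1))\,|w(\zeta)|\min\big(1,n^\vartheta(r/\tau)^{\beta\vartheta}\big). \tag{19}$$
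Here and below, $o(1)$ depends only on $n$.

Let $bR$ be stable with $\|R\|_\infty\le1$, and put $W=[wR]_-$. Since $\beta\le1$, we have $\sum_k|\zeta-p_k|^{-1}\le1/r$. Thus (14) gives $v_b(\zeta+\tau)\le2\sqrt{\tau/r}$. Integrating Lemma 9(a) over $0<\tau<r$,
$$\|W(\zeta)-W(\zeta-r)\|\le(2+o(1))|w(\zeta)| .$$

The weight $w$ decays like a power at infinity, so the residue theorem gives
$$W(\zeta-r)=\frac1{2\pi}\int\frac{(wR)(\zeta+jt)}{r+jt}\,dt .$$
The modulus of this kernel is a mixture of Poisson kernels:
$$\frac1{2\sqrt{r^2+t^2}}=\int_0^\infty\frac1\pi\,\frac{r\cosh u}{r^2\cosh^2u+t^2}\,du .$$
Using (19) and $\cosh u\ge e^u/2$, we find
$$\|W(\zeta-r)\|\le\frac1\pi\int_0^\infty\mathbb E_{\zeta+r\cosh u}|w|\,du\le\frac{1+o(1)}\pi\Big(\frac\ell\beta+\ln2+\frac1{\beta\vartheta}\Big)|w(\zeta)| .$$
Altogether, whenever $bR$ is stable,
$$\|[wR]_-/w\|_\infty\le\big(\tfrac1\pi+o(1)\big)\ln n\;\|R\|_\infty . \tag{20}$$

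Set $\mathbf Q_c=-[w\Phi_c]_+/w$. For any $B_1$ and any $\mathbf G_*=\mathbf M_0B_1+\mathbf U\mathbf Q$ with $\mathbf Q$ stable,
$$(\mathbf M_0+\mathbf U\mathbf Q_c)B_1=(I-\mathbf U\mathbf U^\#)\mathbf G_*+\mathbf U\,[w\mathbf U^\#\mathbf G_*]_-/w .$$
By (20), the left side has norm at most $(\frac1\pi+o(1))\ln n\cdot\gamma_{\rm fi}(B_1)$.

It remains to make $\mathbf Q_c$ rational, uniformly in $B_1$. Let $\Pi$ be the orthogonal projection onto $\{x:\Phi_cx\equiv0\}^\perp$, so that $\mathbf Q_c=\mathbf Q_c\Pi$. Since $\Phi_cB_1=[\mathbf U^\#\mathbf G_*]_-$, the Hankel bound used in Theorem 6(iv) gives $\|\Phi_cB_1\|_\infty\le2n\gamma_{\rm fi}(B_1)$. The map $x\mapsto\|\Phi_cx\|_\infty$ is a norm on the range of $\Pi$. Therefore $\|\Pi B_1\|\le c'\gamma_{\rm fi}(B_1)$, with $c'>0$ depending only on $\Sigma_c$.

The function $\mathbf Q_c$ is analytic on $\overline{\mathbb C}_+$ and tends to $0$ at infinity. So there is a stable rational $\widehat{\mathbf Q}$, vanishing at infinity, with $\|\widehat{\mathbf Q}-\mathbf Q_c\|_\infty\le1/c'$. Using $\widehat{\mathbf Q}\Pi$ in the formula for $\mathbf F$ in (7) gives an admissible gain and increases the factor by at most $1$. ∎
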